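# The Price of Silence: Worst-Case Complexity of Lazily Aggregated Gradients on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth convex problem, gradient descent has error $O(1/K)$ after $K$ iterations, with a constant set by the stepsize and the initial distance to a minimizer. This paper asks whether the lazily aggregated gradient (LAG) method inherits this guarantee. The answer depends on who decides to skip an upload. For convex local losses and small total trigger weight $\xi$, we prove two things: i) the worker-side rule has worst-case error $K^{-1+\Theta(\xi^2)}$ and needs $\epsilon^{-1-\Theta(\xi^2)}$ uploads, polynomially more than gradient descent; and ii) the server-side rule keeps the guarantee. The lower bound needs only two workers and dimension $O(\log K)$. In $\ell_2$, the iterates can escape to infinity although a minimizer exists. The worker-side rule loses nothing on least squares, and the longest silence that is always harmless runs from iteration $k$ to iteration $e^{\Theta(1/\xi)}k$.

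## 1 Introduction

This paper concerns the problem

$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta):=\sum_{m=1}^M\mathcal L_m(\theta),\tag{1}$$

where worker $m$ holds the smooth convex loss $\mathcal L_m$ and a server holds the model $\theta$. The LAG method of Chen, Giannakis, Sun and Yin (2018) reuses a worker's old gradient until it becomes inaccurate relative to the recent steps. The test is run either by the worker (LAG-WK) or by the server (LAG-PS). Neither test limits how long a worker may stay silent.

For both rules, Chen et al. prove an $O(1/K)$ rate on convex coercive problems, the same order as gradient descent (GD). The constant for GD involves the initial distance to a minimizer. The constant for LAG involves the size of a sublevel set, which can be arbitrarily larger. This could matter, because a gradient reused for a long time keeps pushing the model in one direction, possibly away from the solution. **Our goal** is to determine whether this happens, and what it costs in iterations and uploads.

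### 1.1 Prior art

Two lines of work bear on the question.

**Lazy and delayed aggregation.** The closest result is Theorem 2 of Chen et al. (2018), described above. The quantized variant of Sun et al. (2019) forces an upload after a fixed number of silent iterations. Richtárik et al. (2022) analyze a different trigger in the nonconvex and Polyak–Łojasiewicz settings. Analyses of incremental aggregated gradients assume bounded delays (Gürbüzbalaban et al., 2017; Aytekin et al., 2016). Viewing a stale gradient as an affine minorant, as we do in Lemma 1, is standard (Devolder et al., 2014; Aytekin et al., 2016).

**Gradient methods with relative errors.** Vernimmen and Glineur (2025) bound the gradient norm of relatively inexact GD by the initial objective gap. Berahas et al. (2026, Section 3.9) note that the analysis which avoids sublevel sets does not accommodate relative errors well. Vasin and Gasnikov (2026) study lower bounds for a relative-error oracle. In such models an adversary chooses the errors. LAG's errors are determined by the losses, so lower bounds do not transfer to it, and our upper bounds depend on this extra structure.

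Our hard instance borrows a classical device: many small projections can rotate a point with little loss of norm. It underlies Hundal's (2004) example of weak but not strong convergence, and Baillon (1978) gave a related example for gradient flow. In those examples the distance to a solution never increases. Here a stale gradient makes it grow at every rotation.

### 1.2 Our contributions

Let $\theta^*$ be a minimizer with $\|\theta^0-\theta^*\|\le R$. If $\mathcal L$ is convex and $L$-smooth, GD with stepsize $\alpha\le1/L$ satisfies (Beck and Teboulle, 2009, Theorem 3.1)

$$\textbf{GD guarantee}\qquad \mathcal L(\theta^K)-\mathcal L(\theta^*)\le\frac{R^2}{2\alpha K}.\tag{2}$$

LAG replaces each fresh gradient by the last one uploaded:

$$\textbf{LAG iteration}\qquad\theta^{k+1}=\theta^k-\alpha g^k,\qquad g^k=\sum_m\nabla\mathcal L_m(\hat\theta_m^k).\tag{3}$$

All workers upload at $k=0$, and $\theta^{-D}=\dots=\theta^0$. Given weights $\xi_1,\dots,\xi_D\ge0$, the threshold is

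$$\tau_k=\frac1{\alpha M}\Big(\sum_{d=1}^D\xi_d\|\theta^{k+1-d}-\theta^{k-d}\|^2\Big)^{1/2}.$$

Worker $m$ stays silent, so that $\hat\theta_m^k=\hat\theta_m^{k-1}$, when the relevant condition holds:

$$\textbf{LAG-WK}\quad\|\nabla\mathcal L_m(\hat\theta_m^{k-1})-\nabla\mathcal L_m(\theta^k)\|\le\tau_k,\qquad\quad\textbf{LAG-PS}\quad L_m\|\hat\theta_m^{k-1}-\theta^k\|\le\tau_k.$$

Otherwise it uploads and $\hat\theta_m^k=\theta^k$. Here $L_m$ is a smoothness constant of $\mathcal L_m$.

Put $\xi=\sum_d\xi_d$. Table 1 gives our results for $0<\xi\le1/400$. We know of no earlier separation between the worst-case rates of the two rules.

| Method | Worst-case error | Worst-case uploads |
|---|---|---|
| GD (known) | $O(1/K)$ | $O(1/\epsilon)$ |
| LAG-WK, $M\ge2$ | $K^{-1+\Theta(\xi^2)}$ | $\epsilon^{-1-\Theta(\xi^2)}$ |
| LAG-PS | $O(1/K)$ | $O(1/\epsilon)$ |
| LAG-WK, quadratic losses or $M=1$ | $O(1/K)$ | $O(1/\epsilon)$ |
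| LAG-WK with $O(1+\xi\log K)$ forced rounds | $O(1/K)$ | $O(1/\epsilon)$ |

*Table 1: Worst case over all dimensions, with $L,R,M,\alpha$ and the weights fixed.*

**Notation.** We write $\gamma=\sqrt\xi$, $\Delta_k=\mathcal L(\theta^k)-\mathcal L(\theta^*)$ and $r_k=\|\theta^k-\theta^*\|$. Absorbing $\alpha$ into the losses leaves the iterates unchanged, so all lemmas and proofs take $\alpha=1$. We then set $s_k=\|g^k\|$, with $s_k=0$ for $k<0$, and $\bar s_k^2=\sum_d(\xi_d/\xi)s_{k-d}^2$.

## 2 How stale gradients move the iterates

Under either rule, and also if extra uploads are forced,

$$\|\nabla\mathcal L_m(\hat\theta_m^k)-\nabla\mathcal L_m(\theta^k)\|\le\tau_k=\gamma\bar s_k/M.\tag{4}$$

We measure the staleness of worker $m$ by the gap between its loss and its stored tangent plane,

$$B_m^k=\mathcal L_m(\theta^k)-\mathcal L_m(\hat\theta_m^k)-\langle\nabla\mathcal L_m(\hat\theta_m^k),\theta^k-\hat\theta_m^k\rangle,\qquad B^k=\sum_mB_m^k.$$

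**Lemma 1 (distance to a minimizer).** *If every $\mathcal L_m$ is convex, then*
$$r_{k+1}^2\le r_k^2-2\Delta_k+s_k^2+2B^k.$$

For GD the last term vanishes. To sum it for LAG, fix a horizon $K$ and cut $\{0,\dots,K-1\}$ at the uploads of worker $m$. We call the resulting intervals its **periods**. For a period $P=[a,b)$, define

$$T=b-a,\qquad\Lambda=\sum_{k\in P}\frac1{k+1},\qquad I=\sum_{k\in P}(k+1)(s_k^2+\bar s_k^2).$$

**Lemma 2 (cost of one period).** *Suppose $\mathcal L_m$ is convex and (4) holds. Every period contains an index $j$ such that, with $u=\|\theta^j-\theta^a\|$,*
$$T\bar s_j\le2\sqrt I,\qquad u^2\le\Lambda I,\qquad MTB_m^j\le2\gamma u\sqrt I,$$
$$M\sum_{k\in P}B_m^k\le\frac\gamma2I+MTB_m^j.$$

The descent of the objective will pay for a fixed fraction of $I$. We therefore define the **excess** of a period as $X_P=\max\{0,\,MTB_m^j-I/6\}$. Put $\Lambda_0=1/(144\xi)$. Lemma 2 gives

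$$X_P\le6\xi u^2,\qquad\text{and}\qquad X_P=0\ \text{ if }u^2\le\Lambda_0I.\tag{5}$$

Call a period **long** if $\Lambda>\Lambda_0$. Only long periods can have positive excess. Two remarks explain the exponent in Table 1.

**R1)** By (5), a long period can multiply the squared distance by at most $1+O(\xi)$. Each worker has only $O(\xi\log K)$ long periods. Together these give the factor $K^{O(\xi^2)}$, whose exponent is the *fourth* power of the relative error $\gamma$.

**R2)** Both estimates can be attained at once. One worker rotates the model through a right angle while the speed halves $\Theta(1/\xi)$ times, which loses little radius. Another worker stays silent throughout. Its stored gradient points inward at first, but outward once the model has turned. It acts most strongly during the slow final part of the rotation.

## 3 Iteration and communication complexity

The results use the following conditions.

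**Assumption 1:** *Each $\mathcal L_m$ is convex and $L_m$-smooth, and $\mathcal L$ is $L$-smooth.*

**Assumption 2:** *$\mathcal L$ has a minimizer $\theta^*$ with $\|\theta^0-\theta^*\|\le R$.*

**Assumption 3:** *$0<\alpha\le1/L$ and $0<\xi\le1/400$.*

We use a Lyapunov function of the form introduced by Chen et al.:

$$\mathbb V^k=\Delta_k+\frac\gamma2\sum_{d=1}^D\frac{\xi_d+\dots+\xi_D}{\xi}\,s_{k-d}^2.$$

For a horizon $K$, let $J=\sum_{k<K}(k+1)s_k^2$. Let $\bar X$ be the total excess of a worker, averaged over the workers.

**Lemma 3 (descent and distance).** *Under Assumptions 1–3, every run of (3) satisfying (4) has $\mathbb V^{k+1}\le\mathbb V^k-0.45s_k^2$ and*
$$r_K^2+2K\Delta_K+0.1J\le3DR^2+2\bar X.\tag{6}$$

### 3.1 The worker-side rule

**Theorem 1 (upper bound).** *Under Assumptions 1–3, LAG-WK satisfies, for all $K\ge1$,*
$$\|\theta^K-\theta^*\|^2+2\alpha K\big(\mathcal L(\theta^K)-\mathcal L(\theta^*)\big)\le3DR^2\,(eK)^{8000\xi^2}.$$

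The order $\xi^2$ is exact, however small the stepsize and the weights are.

**Theorem 2 (lower bound).** *There are absolute constants $c,C>0$ with the following property. Fix $M\ge2$, $L,R>0$ and parameters satisfying Assumption 3. For every $K\ge1$ there is a coercive problem of dimension at most $C(1+\xi\log K)$, satisfying Assumptions 1–2, on which LAG-WK has*
$$\mathcal L(\theta^k)-\mathcal L(\theta^*)\ge c'\,\frac{R^2}{\alpha}\,k^{-1+c\xi^2}\qquad(1\le k\le K)$$
*and makes at least $c'K$ uploads in the first $K$ iterations. Here $c'>0$ depends only on $\alpha L,M,D,\xi$. In $\ell_2$, a single noncoercive problem works for all $K$, and on it $\|\theta^k\|\to\infty$.*

This is consistent with the theorem of Chen et al., whose constant grows with $K$ along our family of problems. It shows that the constant cannot be bounded in terms of $R$ independently of the dimension.

The loss persists for larger weights. If $\xi>1/400$ and $M\ge40\sqrt\xi$, give zero losses to all but $M'=\lfloor M/(20\sqrt\xi)\rfloor$ workers. The run is then that of $M'$ workers with total weight $\xi M'^2/M^2\in[1/1600,1/400]$, so Theorem 2 applies. This covers the choice $\xi=1$, $\alpha=1/L$ in the experiments of Chen et al., once $M\ge40$.

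Let $\mathbb I_{\rm WK}(\epsilon)$ and $\mathbb C_{\rm WK}(\epsilon)$ be the worst-case numbers of iterations and uploads until the objective error first reaches $\epsilon$.

**Proposition 1 (communication complexity).** *Fix $M\ge2$, $L$, $R$ and parameters satisfying Assumption 3. As $\epsilon\to0$, both $\mathbb I_{\rm WK}(\epsilon)$ and $\mathbb C_{\rm WK}(\epsilon)$ are $\Omega(\epsilon^{-1-c\xi^2})$ and $O(\epsilon^{-1-8500\xi^2})$.*

This follows by solving Theorems 1 and 2 for $K$, since an iteration has at most $M$ uploads. By (2), GD needs only $O(1/\epsilon)$ uploads.

### 3.2 When the guarantee of GD survives

**Theorem 3 (no polynomial loss).** *Under Assumptions 1–3, the iterates converge to a minimizer and*
$$\mathcal L(\theta^K)-\mathcal L(\theta^*)\le\frac{2DR^2}{\alpha K}\qquad(K\ge1)$$
*in each of the following cases:*

*(a) LAG-PS;*

*(b) LAG-WK with quadratic losses;*

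*(c) LAG-WK with one worker;*

*(d) LAG-WK with all workers also uploading at iterations $1,A,A^2,\dots$, for an integer $2\le A\le e^{1/(144\xi)}$.*

The bound does not involve the dimension, $M$, or the $L_m$, and it needs no coercivity. With the largest allowed $A$, case (d) forces only $O(1+\xi\log K)$ rounds.

The allowed length of silence is also of the right order. Say that a run has **patience** $A$ if, for all large $k$, every worker uploads at some iteration in $(k,Ak]$.

**Proposition 2 (longest harmless silence).** *Under Assumptions 1–3 in a Hilbert space, every run of LAG-WK with patience $e^{1/(144\xi)}$ is bounded and has error $O(1/K)$. The unbounded run in Theorem 2 has patience $e^{C/\xi}$ for an absolute constant $C$.*

## 4 Conclusions

Measured by the initial distance to a minimizer, the two LAG rules have different worst cases. The server-side rule matches the rate of GD. The worker-side rule loses a power $\Theta(\xi^2)$ in both iterations and uploads, and logarithmically many forced rounds remove the loss.

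The exponent in our lower bound is numerically small, so it does not predict a visible slowdown on ordinary data. We have determined its order but not its leading constant. The upper bounds are proved only for $\xi\le1/400$.

## A Proof of Lemma 1

The stored tangent plane of $\mathcal L_m$ equals $\mathcal L_m(\theta^k)-B_m^k$ at $\theta^k$, and is at most $\mathcal L_m(\theta^*)$ at $\theta^*$. Summing over $m$ gives $\langle g^k,\theta^k-\theta^*\rangle\ge\Delta_k-B^k$. Now expand $\|\theta^k-g^k-\theta^*\|^2$. ∎

## B Proof of Lemma 2

On $P$ we have $B_m^k=B(\theta^k)$, where $B$ is $\mathcal L_m$ minus its tangent plane at $\theta^a$. The function $B$ is convex and vanishes at $\theta^a$. By (4), $M\|\nabla B(\theta^k)\|\le\gamma\bar s_k$ for $k\in P$.

Let $j$ minimize $\bar s_j$ among the indices of $P$ with $j-a+1>T/2$. There are at least $T/2$ such indices, each with weight greater than $T/2$ in $I$. Hence $T\bar s_j\le2\sqrt I$.

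Cauchy–Schwarz gives $u\le\sum_Ps_k\le\sqrt{\Lambda I}$. Convexity gives $MB(\theta^j)\le\gamma\bar s_ju$, which yields the third claim.

For $i,i+1\in P$, convexity also gives
$$M(B_m^i-B_m^{i+1})\le\gamma\bar s_is_i,\qquad M(B_m^{i+1}-B_m^i)\le\gamma\bar s_{i+1}s_i.$$
Telescoping from each $k$ to $j$,
$$M\sum_{k\in P}(B_m^k-B_m^j)\le\gamma\sum_{i=a}^{j-1}(i-a+1)\bar s_is_i+\gamma\sum_{i=j}^{b-2}(b-1-i)\bar s_{i+1}s_i.$$
Both coefficients are at most $i+1$, the second because $b-1-j<T/2<j+1$. Each $s_i$ and each $\bar s_i$ occurs at most once. So $xy\le(x^2+y^2)/2$ bounds the right side by $\gamma I/2$. ∎

## C Proof of Lemma 3

With $\alpha=1$ we have $L\le1$, and $\gamma\le1/20$. Smoothness and (4) give $\Delta_{k+1}-\Delta_k\le-\frac12s_k^2+\gamma s_k\bar s_k$. The second term of $\mathbb V^k$ changes by $\frac\gamma2(s_k^2-\bar s_k^2)$. Thus
$$\mathbb V^{k+1}-\mathbb V^k\le-(\tfrac12-\gamma)s_k^2\le-0.45s_k^2.$$
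Since $\mathbb V^0\le R^2/2$, we obtain $\sum_ks_k^2\le\frac{10}9R^2$.

Put $\mathcal S=\sum_{k<K}\Delta_k$, $\mathcal B=\sum_{k<K}B^k$ and $\mathcal I=\sum_{k<K}(k+1)(s_k^2+\bar s_k^2)$. Then

$$r_K^2\le\tfrac{19}9R^2-2\mathcal S+2\mathcal B,\qquad\mathcal S\ge K\Delta_K+0.45J-\tfrac D{36}R^2,\qquad\mathcal I\le2J+\tfrac{10}9DR^2.\tag{7}$$

The first inequality sums Lemma 1. The second follows from
$$\sum_{k<K}\mathbb V^k=K\mathbb V^K+\sum_{k<K}(k+1)(\mathbb V^k-\mathbb V^{k+1})$$
and $\sum_k(\mathbb V^k-\Delta_k)\le\frac{\gamma D}2\sum_ks_k^2$. The third follows by shifting indices by at most $D$.

Since $\gamma/2+1/6\le1/5$, summing Lemma 2 over periods and workers gives

$$\mathcal B\le\mathcal I/5+\bar X.\tag{8}$$

Combining (7) and (8) proves (6), because $\frac{19}9+\frac D2\le3D$. ∎

## D Proof of Theorem 1

Let $h_k=\sum_{i<k}1/(i+1)$ and
$$Q_n=\max\{r_k^2+2k\Delta_k:\ h_k\le n\Lambda_0\}.$$
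Fix a horizon $K$ with $h_K\le n\Lambda_0$. A long period $[a,b)$ has $h_b\in((l-1)\Lambda_0,l\Lambda_0]$ for some $2\le l\le n$. Different long periods of one worker have different values of $l$. By (5), the excess of such a period is at most $6\xi(r_j+r_a)^2\le24\xi Q_l$. Hence (6) gives
$$Q_n\le S_n:=3DR^2+48\xi\sum_{l=2}^nQ_l.$$
It follows that $S_n\le S_{n-1}+48\xi S_n$. Therefore
$$Q_n\le3DR^2(1-48\xi)^{-(n-1)}\le3DR^2e^{55\xi(n-1)}.$$
Take $n=\lceil h_K/\Lambda_0\rceil$, so that $n-1\le144\xi\log(eK)$. ∎

## E Proof of Theorem 2

We first use one extra coordinate to make worker 1 upload regularly. We then construct the rotations described in R2.

### E.1 Keeping one worker active

Let $q=\lceil1/L\rceil$ and $\lambda=1/(q+\frac12)$, so that $\lambda<L$ and $\lambda\le2/3$. Put $c_1=(5q+5)^{-D}$ and $T_0=\lceil2/(\lambda c_1)\rceil$. Write $\theta=(z,x)$ with $z$ scalar, and consider losses
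$$\mathcal L_1=\tfrac\lambda2z^2+f_1(x),\qquad\mathcal L_m=f_m(x)\quad(m\ge2).$$
Let $L'$ bound the sum of the smoothness constants of the $f_m$, and let $G_k=\|\sum_m\nabla f_m(x^k)\|$.

**Lemma 4.** *Suppose $G_0>0$, $\lambda z^0=\gamma G_0/M$, and $L'$ is sufficiently small in terms of $q,D,\gamma,M$. Under LAG-WK:*

*(i) consecutive uploads of worker 1 are at most $T_0$ iterations apart;*

*(ii) $0.9G_k\le s_k\le1.1G_k$ and $\bar s_k\le1.2G_k$ for all $k$, and $\bar s_k\ge0.8G_k$ for $k\ge D$;*

*(iii) the stored gradient of $f_1$ is within $2L'T_0G_k$ of $\nabla f_1(x^k)$.*

*Proof.* Put $v_k=\lambda|z^k|$. We use induction on $k$, adding the claim that at every upload time $a$ of worker 1,

$$c_1\le\frac{Mv_a}{\gamma G_a}\le2.\tag{9}$$

All claims hold at $k=0$. Suppose they hold before $k$.

For $j<k$ we have $|G_{j+1}-G_j|\le1.1L'G_j$. For small $L'$, the sequence $G$ therefore varies by a factor of at most $1+\lambda/20$ over any $T_0+D$ steps up to time $k$. This gives the bounds on $\bar s_k$.

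Let $a<k$ be the last upload of worker 1, and let $n=k-a\le T_0$. Then $z^k=(1-n\lambda)z^a$. Since time $a$, the gradient of $\mathcal L_1$ has changed by $n\lambda v_a$ in the $z$ coordinate and by at most $2L'T_0G_k$ in $x$. This proves (iii). If $n=T_0$, then (9) gives $n\lambda v_a\ge2\gamma G_a/M>\tau_k$, which forces an upload and proves (i).

Suppose worker 1 uploads at time $k$. If $n\lambda\le1$, then $v_k\le(1-\lambda)v_a$. Otherwise $n\ge2$, and silence at time $k-1$ gives $v_k\le(n-1)\lambda v_a\le\tau_{k-1}$. In both cases the upper bound in (9) persists.

For the lower bound, note that each upload multiplies $v$ by at least $\lambda/2$. This suffices when $k<D$. When $k\ge D$, take $L'$ small enough that $2L'T_0\le0.4\gamma/M$. The change in the $x$ part is then at most $\tau_k/2$, so the upload implies $n\lambda v_a\ge\tau_k/2$. Hence
$$v_k=\frac{|q+\frac12-n|}{n}\,n\lambda v_a\ge\frac{\tau_k}{4(q+1)}\ge\frac{\gamma G_k}{5(q+1)M}.$$

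Finally, the $x$ part of $g^k$ is within $0.06G_k$ of $\sum_m\nabla f_m(x^k)$ by (4). Its $z$ part has size at most $0.06G_k$ by (9). This proves the bounds on $s_k$. ∎

### E.2 The instance

Let $C_1$ be a large absolute constant, and set
$$\ell=\frac\gamma{20},\qquad n=\Big\lceil\frac{C_1}\xi\Big\rceil,\qquad\delta=\frac{\pi/2-\ell}n,$$
$$w=\delta2^{-n},\qquad\rho=\delta^2w,\qquad\beta=\delta^2,\qquad\omega=\delta^4.$$
Then $\delta\le2\xi/C_1$ and $\log(1/\rho)=O(1/\delta)$. In E.2 and E.3, the constants in $O(\cdot)$ are absolute and independent of $C_1$.

Let $\phi$ be the convex function with $\phi(t)=0$ for $t\le0$ and $\phi'(t)=\min\{1,t/\omega\}$ for $t\ge0$. For $x\in\ell_2$, define the smoothed hinges
$$\Phi_{i,\psi}(x)=\phi\big((x_i-\beta)\sin\psi-x_{i+1}\cos\psi\big).$$
The value of $\phi'$, a number in $[0,1]$, is the **activation** of the hinge. With $\eta_i=\eta_1\rho^{i-1}$, let

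$$f_1=\sum_{i\ge1}\eta_i\Big(\sum_{j=1}^n2^{-j}\Phi_{i,j\delta}+w\Phi_{i,\pi/2}\Big),\qquad f_m=\frac1{M-1}\sum_{i\ge1}\eta_i\frac{\gamma w}4\Phi_{i,\pi/4}\quad(m\ge2).$$

We may take $L'=2\eta_1/\omega$. Choose $\eta_1$ so small that Lemma 4 applies and $2L'T_0\le\rho$. Then $T_0\eta_1\le\omega\rho/4$, and $\mathcal L$ is $\lambda$-smooth.

All losses are convex, nonnegative, and zero at the origin, so we take $\theta^*=0$. Start from $x^0=(1+\beta,0,0,\dots)$, with $z^0$ as in Lemma 4. Then $\|\theta^0\|\le2$. Other values of $R$ follow from the rescaling $\mathcal L_m\mapsto t^2\mathcal L_m(\cdot/t)$.

Workers $2,\dots,M$ are identical and upload together. We call them the **quiet workers**. Their combined threshold lies between $\gamma\bar s_k/2$ and $\gamma\bar s_k$.

**Plane $i$** refers to the coordinates $(x_i-\beta,x_{i+1})$ and the hinges with first index $i$. The weights of these hinges sum to at most $\eta_i$. Consequently each step in $x$ has length at most $2\eta_1\le\omega\rho/2$, and

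$$|x_{i+1}^k|\le2k\eta_i.\tag{10}$$

### E.3 One rotation

Set $t_1=0$. Let $t_i'$ be the first time after $t_i$ at which $x_i-\beta\le\omega$, and put
$$t_{i+1}=t_i'+\Big\lceil\frac{2\omega\log(1/\rho)}{w\eta_i}\Big\rceil.$$
Let $R_i$ be the radius in plane $i$ at time $t_i$, so $R_1=1$. We will show that

$$e^{\xi/400}\le\frac{R_{i+1}}{R_i}\le e^\xi,\qquad\frac{\gamma R_i}{100w\eta_i}\le t_{i+1}-t_i\le\frac{5R_i}{w\eta_i}.\tag{11}$$

Call plane $j$ **retired** if $\beta/2\le x_j\le\beta+\omega$, $x_{j+1}\ge\beta/2$, and all its stored activations vanish except possibly that of $\Phi_{j,\pi/2}$. The corresponding true activations then vanish too, because $\omega<\frac\beta2\sin\ell$.

The induction hypothesis at time $t_i$ has three parts:

- The bounds (11) hold for all indices $j<i$.
- Each plane $j<i$ has been retired since $t_{j+1}$, and had $x_j\ge3\beta/4$ at that time.
- We have $x_i>\beta$, and the quiet workers store activation 1 for $\Phi_{i,\pi/4}$.

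It holds for $i=1$.

**Step 1: the other planes are negligible.** Planes $j<i$ stay retired as long as $x_i\ge\beta/2$. Indeed, only $\Phi_{j,\pi/2}$ moves $x_j$, and it moves it downward. By Lemma 4(i), this stops within $T_0$ steps after $x_j\le\beta$. So $x_j\ge3\beta/4-(T_0+1)\eta_1\ge\beta/2$.

The coordinate $x_j$ is nonincreasing after $t_j$, and $t_j'-t_j\ge T_0$ by the bound on the steps. Hence, from $t_j'$ on, the stored activation of $\Phi_{j,\pi/2}$ is at least the true one. The true activation at time $k\ge t_j'$ is therefore at most $(1-w\eta_j/\omega)^{k-t_j'}$.

For $k\ge t_i$ this is at most $\rho^{2\eta_j/\eta_{i-1}}\le\rho^{2(i-j)}$. Thus the earlier planes contribute at most $2\rho\eta_i$ to the true gradient, and nothing to the gradient stored by the quiet workers. The later planes contribute at most $2\rho\eta_i$ to any true or stored gradient. In particular, $G_k\le2\eta_i$.

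**Step 2: the motion on $[t_i,t_i')$.** Use polar coordinates $(r,\varphi)$ in plane $i$. By (10) and (11), the initial angle is $O(\delta^2)$. We maintain three properties, one iteration at a time: $\varphi\ge-\delta$; $R_i/2\le r\le2R_i$; and the stored activation of $\Phi_{i,\pi/4}$ equals 1.

The hinge with angle $\psi$ has argument $r\sin(\psi-\varphi)$. It is inactive if $\psi\le\varphi$ and fully active if $\psi\ge\varphi+\delta$. The hinge with $\psi=\pi/2$ is fully active until $t_i'$. The descent direction of a hinge has tangential component $\cos(\psi-\varphi)$ and outward component $\sin(\varphi-\psi)$.

By Step 1 and Lemma 4(iii), the step in plane $i$, divided by $\eta_i$, is the sum of three terms:

- the true descent directions of worker 1's hinges in plane $i$, multiplied by their weights and activations;
- the stored direction of $\Phi_{i,\pi/4}$, with weight $\gamma w/4$;
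- a remainder of norm $O(\rho)=O(\delta^2w)$.

Let $V_{\rm tan}$ and $V_{\rm out}$ be the components of this sum. There are three ranges of the angle.

*Range $\varphi\le(n-1)\delta$.* Let $j\ge1$ be the least index with $j\delta\ge\varphi+\delta$. Hinge $j$ is fully active and lies at most $2\delta$ ahead. Hinges with index below $j-1$ are inactive, and every active hinge among the first $n$ has a positive tangential component. All remaining terms have total norm at most $2w\le2\delta2^{-j}$. Therefore
$$V_{\rm tan}\ge2^{-j-1}\ge w,\qquad|V_{\rm out}|\le\delta2^{-j}\Big(2+\sum_{l\ge-1}(l+2)2^{-l}\Big)\le20\delta V_{\rm tan}.$$

*Range $(n-1)\delta<\varphi<n\delta$.* Every hinge that contributes has $|\psi-\varphi|\le\pi/4$, and $\Phi_{i,\pi/2}$ lies at most $\ell+\delta$ ahead. Hence $V_{\rm tan}\ge0.9w$ and $|V_{\rm out}|\le V_{\rm tan}$.

*Range $\varphi\ge n\delta=\pi/2-\ell$.* The only active hinge of worker 1 in this plane is $\Phi_{i,\pi/2}$. Thus $0.9w\le V_{\rm tan}\le1.1w$, and
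$$V_{\rm out}\ge w\Big(\frac\gamma4\sin\big(\tfrac\pi4-\ell\big)-\ell-O(\delta^2)\Big)\ge0.11\gamma w.$$
Also $V_{\rm out}\le w(\gamma/4+O(\delta^2))$. So $\gamma/10\le V_{\rm out}/V_{\rm tan}\le\gamma$.

We next check that the stored activation stays equal to 1. The bound $V_{\rm tan}\ge0.9w$ holds for any activation of $\Phi_{i,\pi/4}$, so $G_k\ge0.9w\eta_i$. For $k\ge D$, Lemma 4(ii) makes the combined threshold of the quiet workers at least $0.36\gamma w\eta_i$. Their combined gradient change is at most $\frac{\gamma w}4\sum_{j\ge i}\eta_j\le0.26\gamma w\eta_i$, so they stay silent. For $k<D$ we have $i=1$ and the true activation is still 1, so an upload does not change it.

Each step is shorter than $\omega$, and $r\ge1/2$. Writing $\sigma=\eta_iV_{\rm tan}/r$, one iteration therefore changes the polar coordinates by
$$\varphi^+-\varphi=(1+O(\omega))\sigma,\qquad\log(r^+/r)=\big(V_{\rm out}/V_{\rm tan}+O(\omega)\big)\sigma.$$
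So $\varphi$ increases, and $|\log(r/R_i)|\le\gamma\ell+O(\delta)$ throughout. This maintains the three properties.

At time $t_i'$ we have $0<x_i-\beta\le\omega$, so $\varphi=\pi/2-O(\omega)$. The first two ranges change $\log r$ by $O(\delta)$, and the third has angular length $\ell-O(\omega)$. Hence, at $t_i'$,

$$\frac\xi{200}-O(\delta)\le\log\frac r{R_i}\le\frac\xi{20}+O(\delta).\tag{12}$$

The lower bound on $V_{\rm tan}$ gives $t_i'-t_i\le4R_i/(w\eta_i)$. The third range alone takes at least $\gamma R_i/(100w\eta_i)$ steps.

**Step 3: the handover on $[t_i',t_{i+1}]$.** While $x_{i+1}\ge1/4$, only $\Phi_{i,\pi/2}$ can be truly active in plane $i$, so $G_k\le2w\eta_i$. By Lemma 4(ii), the whole interval has path length $O(\omega\log(1/\rho))=O(\delta^3)$. Thus $x_{i+1}\ge1/4$ and $x_i\ge3\beta/4$ do hold throughout. The time bounds in (11) follow.

By (10), $|x_{i+2}|=O(\delta^2R_i)$ on this interval. So $\Phi_{i+1,\pi/4}$ is fully active, and $R_{i+1}$ equals the radius in (12) times $1+O(\delta^2)$. For large $C_1$, this proves the remaining bounds in (11).

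The decay estimate of Step 1 now applies to plane $i$ as well, and gives $G_{t_{i+1}}\le3\delta^2w\eta_i$. Suppose the quiet workers did not upload in $[t_i',t_{i+1}]$. Their combined error at $t_{i+1}$ would then be at least $\gamma w\eta_i/5$, which contradicts (4) and Lemma 4(ii).

So they upload in this interval. At $t_{i+1}$ they store activation 0 in plane $i$ and activation 1 in plane $i+1$. Worker 1 also uploads, because $t_{i+1}-t_i'\ge T_0$. Plane $i$ is therefore retired at $t_{i+1}$, which completes the induction.

### E.4 The rate

Let $t_i\le k\le t_{i+1}$. The radius in plane $i$ is at least $R_i/2$, so $x_i-\beta$ or $x_{i+1}$ is at least $R_i/4$. Thus $\|\theta^k\|\to\infty$. Moreover, one of $\Phi_{i,\pi/2}$ and $\Phi_{i+1,\pi/2}$ is at least $R_i/5$, so $\Delta_k\ge w\eta_{i+1}R_i/5$.

For $i\ge2$, (11) gives $k\ge\gamma R_{i-1}/(100w\eta_{i-1})$. Hence
$$k\Delta_k\ge\frac{\gamma\rho^2}{1000}R_i^2\ge\frac{\gamma\rho^2}{1000}e^{\xi(i-1)/200}.$$
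On the other hand,
$$k\le\frac{6R_i}{w\eta_i}\le\frac6{w\eta_1}\Big(\frac{e^\xi}\rho\Big)^{i-1},$$
and $\log(e^\xi/\rho)\le C_2/\xi$ for an absolute constant $C_2$. Eliminating $i$ gives $k\Delta_k\ge c'k^{c\xi^2}$ with $c=1/(200C_2)$. Reducing $c'$ covers $i=1$. The upload count follows from Lemma 4(i).

For a finite-dimensional instance, keep only planes $1,\dots,N$. The proof is unchanged up to time $t_N$, and (11) gives $t_N\ge\rho^{-(N-2)}\ge2^{(N-2)/\xi}$. So $N=2+\lceil\xi\log_2K\rceil$ suffices, and the dimension is $N+2$.

To make this instance coercive, add $\frac{L-\lambda}2\operatorname{dist}^2(\theta,U)$ to $\mathcal L_1$, where $U$ is a ball containing the origin and $\theta^0,\dots,\theta^K$. The sum is still $L$-smooth, and these iterates do not change. ∎

## F Proof of Theorem 3

**Case (a).** Let $Q=\max_{k\le K}(r_k^2+2k\Delta_k)$. For a period of worker $m$, put $\nu=MTL_m$. Smoothness gives $MTB_m^j\le\nu u^2/2$. The server's test and Lemma 2 give $\nu u\le\gamma T\bar s_j\le2\gamma\sqrt I$. Hence
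$$MTB_m^j\le\min\{2\xi I/\nu,\ 2\nu Q\}.$$
A period with positive excess is therefore long, has $\nu<12\xi$, and has excess at most $2\nu Q$.

Let $[a,b)$ be the last such period of the worker. From $2<\Lambda_0<\Lambda\le T/(a+1)$ we get $b\le3T/2$. The values $\nu$ of all such periods thus sum to at most $18\xi$, and so $\bar X\le36\xi Q$.

Applying (6) at every horizon up to $K$ gives $Q\le3DR^2+72\xi Q$. Hence $Q\le4DR^2$.

**Case (b).** Translate so that $\theta^*=0$. Let $H_m\succeq0$ be the Hessians and $H=\sum_mH_m$. Then
$$g^k=H\theta^k+\sum_mH_m(\hat\theta_m^k-\theta^k)$$
lies in the range of $H$. By Cauchy–Schwarz, the inner product of the last sum with any vector $v$ is at most $\sqrt{2B^k}\,\|H^{1/2}v\|$. Taking the inverse on the range of $H$, we obtain
$$\|H^{1/2}\theta^k\|=\sqrt{2\Delta_k},\qquad\|H^{-1/2}g^k\|\le\sqrt{2\Delta_k}+\sqrt{2B^k}.$$

Every real sequence satisfies
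$$(y_j-y_a)^2\le2\,\big|\,y_j|y_j|-y_a|y_a|\,\big|\le2\sum_{k=a}^{j-1}(|y_k|+|y_{k+1}|)\,|y_{k+1}-y_k|.$$
Apply this to each coordinate in an eigenbasis of $H$, and use Cauchy–Schwarz:
$$u^2\le4\sum_{k=a}^{j-1}\big(\sqrt{\Delta_k}+\sqrt{\Delta_{k+1}}\big)\big(\sqrt{\Delta_k}+\sqrt{B^k}\big)\le\sum_{k\in P}(12\Delta_k+4B^k).$$

Since $\gamma\le1/20$, Lemma 2 gives $M\sum_PB_m^k\le I/8+u^2/40$. Summing over periods and workers yields $\mathcal B\le\mathcal I/8+0.3\mathcal S+0.1\mathcal B$, that is,

$$\mathcal B\le\tfrac5{36}\mathcal I+\tfrac13\mathcal S.\tag{13}$$

Together with (7), this gives $r_K^2+\frac43K\Delta_K+0.04J\le2.5DR^2$.

**Case (c).** With one worker, $s_k$ is a constant $s$ on each period. Thus $u^2\le T^2s^2\le2I\le\Lambda_0I$. By (5), $\bar X=0$, and (6) gives the bound.

**Case (d).** Each period lies in $[0,1)$ or in some $[A^l,A^{l+1})$. Hence $\Lambda\le\max\{1,\log A\}\le\Lambda_0$, and again $\bar X=0$.

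**Convergence of the iterates.** In every case $J$, and hence $\mathcal I$, is bounded uniformly in $K$. So is $\mathcal B$: use (8) in cases (a), (c) and (d), and use (13) with the first inequality of (7) in case (b). Thus $\sum_k(s_k^2+2B^k)<\infty$.

By Lemma 1, the distance from $\theta^k$ to each minimizer converges. The sequence is bounded and $\Delta_k\to0$, so some subsequence converges to a minimizer. The whole sequence then converges to it. ∎

## G Proof of Proposition 2

Lemmas 1–3 hold unchanged in a Hilbert space. Under patience $A=e^{\Lambda_0}$, every period $[a,b)$ that starts late enough has $\Lambda\le\log(b/a)\le\Lambda_0$. All long periods therefore lie in a fixed finite interval. So $\bar X$ is bounded in $K$, and (6) gives the first claim.

In the run of Appendix E, every worker uploads in each interval $[t_i',t_{i+1}]$. By (11), for $i\ge2$,
$$\frac{t_{i+2}}{t_i}\le\frac{600e^{2\xi}}{\gamma\rho^2}\le e^{C/\xi}.$$
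This gives the second claim. ∎
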